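# The Minimax Exponent for Testing Linear Restrictions in a Gaussian Partial Linear Model Can Jump with the Number of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of testing that $r\le p/2$ of the $p=n^{\kappa+o(1)}$ coefficients of a partial linear model vanish, where $0<\kappa<1$. The nonparametric component is $\alpha$-Hölder and the conditional mean of each covariate is $\gamma$-Hölder, with $\alpha,\gamma\le1$. The errors are Gaussian, and the covariate noise is Gaussian with an unknown, well conditioned covariance matrix. For $\kappa\ne\kappa_*=4\gamma/(1+2\gamma)$ we find the exponent of the minimax separation in the maximum norm for every such $r$. In the Euclidean norm we find it for $r=n^{o(1)}$ and for explicit ranges of polynomially growing $r$. When $\alpha<\gamma<1/2$, the exponent for a fixed number of restrictions is discontinuous at $\kappa_*$, and so is the exponent for estimating one coefficient. Below $\kappa_*$, a corrected difference based procedure can exploit pairs of design points so close that there are far fewer of them than covariates. Above $\kappa_*$, no procedure gains a power of $n$ from such pairs.

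**AMS subject classifications:** Primary 62G10, 62C20; secondary 62G08.

**Keywords and phrases:** Difference based method, linear restrictions, many covariates, minimax lower bound, partial linear model, phase transition.

## 1. Introduction

Differencing removes most of a nonparametric term from a regression and leaves a linear model in which familiar tests can be run. This paper asks how much can be achieved, by differencing or by any other method, when the linear part is large. We consider the model

$$Y_i=X_i'\beta+f(U_i)+\epsilon_i,\qquad X_i=h(U_i)+V_i,\qquad i=1,\dots,n, \tag{1}$$

where $X_i\in\mathbb R^p$ and the $U_i\in[0,1]$ are random, with a density bounded away from zero. The noises $V_i$ and $\epsilon_i$ are Gaussian and independent of each other and of $U_i$. The covariance matrix of $V_i$ is unknown but well conditioned. The function $f$ has Hölder exponent $\alpha\le 1$, and each coordinate of $h$ has Hölder exponent $\gamma\le1$. We let $p=n^{\kappa+o(1)}$ with $0<\kappa<1$ and assume no sparsity. The hypothesis is that $r\le p/2$ specified coefficients are zero.

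### Literature Review

The difference based estimator of $\beta$ is due to Yatchew [18]. For fixed $p$, Wang, Brown and Cai [17] give $\alpha+\gamma>1/2$ as a condition for its efficiency. They also construct an $F$ test of linear restrictions under the condition $\alpha>1/2$.

Write $s=\alpha+\gamma$. For one covariate and $s<1/2$, Robins, Li, Tchetgen and van der Vaart [13] obtain the rate $n^{-2s/(1+2s)}$ by differencing only unusually close design points. The same device is central to variance estimation under random design [14, 2, 6]. High dimensional partial linear models have been treated under sparsity in [8, 19].

For linear models, inference with many covariates or many restrictions is studied in [1, 4, 15]. The separation $r^{1/4}n^{-1/2}$ is the usual benchmark for dense alternatives; see [10]. The closest precedents for our main lower bound are [11, 12, 16]. They show that an unknown design covariance obstructs the estimation of functionals in a linear model with more covariates than observations. Here $p$ is much smaller than $n$. The obstruction comes from the small number of close pairs, and its presence depends on the smoothness of $h$.

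### Main Results

Let $\kappa_*=4\gamma/(1+2\gamma)$. For a fixed number of restrictions, we show that the minimax separation is $n^{-e+o(1)}$, where

$$e=\begin{cases}e_0,&\kappa<\kappa_*,\\ \min\{e_0,\ \alpha(2-\kappa)\},&\kappa>\kappa_*,\end{cases}
\qquad e_0=\min\Big\{\frac12,\ \max\Big(\frac{2\alpha}{1+2\alpha},\frac{4s-\kappa}{2+4s}\Big)\Big\}.$$

The same exponent governs the estimation of one coefficient, and testing in the maximum norm for every $r\le p/2$.

This has two consequences. First, $e=1/2$ exactly when $\alpha\ge1/2$ or $\alpha+\gamma\ge(1+\kappa)/2$. This shows how far the root-$n$ rates of [17] can extend to growing $p$. Second, if $\alpha<\gamma<1/2$, then $e$ jumps at $\kappa_*$. For $\alpha=1/5$ and $\gamma=1/3$, it falls from $10/31$ to $6/25$ as $\kappa$ crosses $4/5$.

For Euclidean separation and polynomially growing $r$, our upper and lower bounds match in explicit ranges. These include $r\asymp p$ whenever $\gamma\ge2\alpha$. We do not determine the Euclidean exponent for all intermediate $r$, and we do not treat $\kappa=\kappa_*$.

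### Testing Procedure

The $N$ closest pairs of design points have gaps of order $N/n^2$. We estimate $\beta$ from their differences in each half of the sample, and test with the inner product of the two estimates of the restricted coefficients. A smaller $N$ gives less bias and more variance.

Least squares requires $N\ge p$. At $N=p$ the differences of $h$ can have squared length of order $p(p/n^2)^{2\gamma}$, which tends to zero for $\kappa<\kappa_*$. In that case coarser differences give a good approximation to the covariance of $V_i$. When the best $N$ is smaller than $p$, a series of corrections then makes it usable. For $\kappa>\kappa_*$ we show that $h$ can pass the effect of $f$ to a tested coefficient along a chain of hidden directions, in such a way that the sign of the effect cannot be detected.

Section 2 treats $N\ge p$, and Section 3 treats $N<p$. Section 4 gives the test, the lower bounds and the minimax exponents. All proofs are in Section 5.

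## 2. More Pairs than Covariates

Fix $0<\alpha,\gamma\le1$ and $M\ge4$, and let

$$\Lambda^\alpha(M)=\{g:\ |g(u)-g(v)|\le M|u-v|^\alpha\text{ for all }u,v\in[0,1]\}.$$

The intercept is absorbed in $f$. Let $\mathcal P_n$ be the class of models (1) in which:

* the triples $(U_i,V_i,\epsilon_i)$ are i.i.d., and the three components are independent;
* $U_i$ has a density at least $1/M$ on $[0,1]$;
* $V_i\sim N(0,\Sigma)$ and $\epsilon_i\sim N(0,\sigma^2)$, with $\sigma^2$ and the eigenvalues of $\Sigma$ in $[1/M,M]$;
* $f\in\Lambda^\alpha(M)$, each coordinate of $h$ is in $\Lambda^\gamma(M)$, and $\beta\in\mathbb R^p$ is arbitrary.

Throughout, $\log p/\log n\to\kappa\in(0,1)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Limits, and the constants in $\lesssim$, are uniform over $\mathcal P_n$. Procedures may depend on $\alpha,\gamma,\kappa$ and $M$. Put

$$\lambda(N)=p\,(N/n^2)^{2\gamma},\qquad B(N)=(N/n^2)^\alpha\min\{1,\lambda(N)^{1/2}\}. \tag{2}$$

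Given a subsample, sort it by $U$ and pair the first observation with the second, the third with the fourth, and so on. Order these disjoint pairs by increasing gap in $U$. Let $(z_i,y_i)$ be the difference of $(X,Y)$ over the $i$th pair, divided by $\sqrt2$. Then

$$z_i=d_i+w_i,\qquad y_i=z_i'\beta+\phi_i+\bar\epsilon_i, \tag{3}$$

where $d_i$ and $\phi_i$ are the corresponding differences of $h$ and $f$. Given the design, the variables $w_i\sim N(0,\Sigma)$ and $\bar\epsilon_i\sim N(0,\sigma^2)$ are all independent.

Each estimator below uses $\lfloor n/2\rfloor$ observations. We call $\hat\beta$ *$N$-accurate* if there is a $\sigma$-field $\mathcal G$, generated by functions of these observations, such that with probability tending to one

$$\|E(\hat\beta-\beta\mid\mathcal G)\|\lesssim B(N),\qquad \|\mathrm{Cov}(\hat\beta\mid\mathcal G)\|\lesssim 1/N. \tag{4}$$

The $\sigma$-field is used only in the analysis and may depend on the parameters.

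**Theorem 1** *Let $p\le N\le n$. The least squares estimator based on the $\min\{4N,\lfloor n/20\rfloor\}$ closest pairs is $N$-accurate.*

**Remark 1** The minimum in (2) reflects a saturation. Large differences of $h$ also enlarge the Gram matrix, so the bias never exceeds the order of the differences of $f$.

## 3. Fewer Pairs than Covariates

Suppose now that $\kappa<\kappa_*$ and $N<p$. Choose $\eta>0$ with $\kappa+\eta<\min(1,\kappa_*)$, and set $K=\lceil8/\eta\rceil$. Let $L$ be the least integer with $2^LN\ge pn^\eta$, and put

$$N_\ell=2^{L-\ell}N,\qquad \ell=0,\dots,L.$$

Split the observations into $2K+2$ subsamples of equal size, discarding any remainder.

From the $N_0$ closest pairs of the first subsample, compute $\Omega=(N_0^{-1}\sum z_iz_i')^{-1}$ and the least squares estimator $\check\beta_0$. For any other subsample define

$$\hat A^\ell=I-\frac{\Omega}{N_\ell}\sum_{i\le N_\ell}z_iz_i',\qquad
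\hat R^\ell(b)=\frac{\Omega}{N_\ell}\sum_{i\le N_\ell}z_i(y_i-z_i'b).$$

Using a fresh subsample at each step, set $\check\beta_k=\check\beta_{k-1}+\hat R^0(\check\beta_{k-1})$ for $k=1,\dots,K$.

Label the remaining subsamples $0,\dots,K$, and indicate them by subscripts. For a sequence indexed by $\ell$, write $\Delta x^0=x^0$ and $\Delta x^\ell=x^\ell-x^{\ell-1}$. The estimator is

$$\hat\beta=\check\beta_K+\sum_{j=0}^K\ \sum_{\ell_0+\dots+\ell_j\le L}\Delta\hat A_j^{\ell_j}\cdots\Delta\hat A_1^{\ell_1}\,\Delta\hat R_0^{\ell_0}(\check\beta_K). \tag{5}$$

**Theorem 2** *Suppose $\kappa<\kappa_*$, $\alpha\le\gamma$, $N<p$ and $N\to\infty$. Then the estimator (5) is $N$-accurate.*

**Remark 2** Formula (5) estimates a Neumann series and omits the products in which too many factors come from fine scales. The truncation is adapted from the higher order influence function estimators of [13]. It also underlies multi-index Monte Carlo [7]. The condition $\alpha\le\gamma$ will cost nothing, since otherwise the best $N$ exceeds $p$ when $\kappa<\kappa_*$.

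## 4. Testing the Linear Component

Let $C=(I_r,0)$, where $1\le r\le p/2$. We test

$$H_0:C\beta=0\quad\text{against}\quad H_1:\|C\beta\|\ge\rho.$$

Let $\mathcal R_n(\rho)$ be the infimum, over all tests, of the sum of the largest type I and type II error probabilities in $\mathcal P_n$. The minimax separation is

$$\rho_n^*=\inf\{\rho:\ \mathcal R_n(\rho)\le1/10\}.$$

Define $\mathcal R_n^\infty$ and $\rho_n^\infty$ in the same way, with $\|C\beta\|_\infty$ in place of $\|C\beta\|$. Note that $\mathcal R_n\ge\mathcal R_n^\infty$.

### 4.1. Upper Bound

**Theorem 3** *Let $\hat\beta_I$ and $\hat\beta_{II}$ be $N$-accurate estimators computed from disjoint halves of the sample. Put $\rho=D\{r^{1/4}N^{-1/2}+B(N)\}$, where $D$ is a sufficiently large constant. The test that rejects when*

$$\langle C\hat\beta_I,C\hat\beta_{II}\rangle>\rho^2/4$$

*has both error probabilities $\lesssim D^{-2}+o(1)$. This holds for any $C$ with $r$ orthonormal rows.*

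### 4.2. Lower Bounds

All the lower bounds use the uniform design. The first concerns the balance between bias and variance in Theorem 3.

**Theorem 4** *Let $1\le N\le n$.*

*(a) $\mathcal R_n(r^{1/4}n^{-1/2}/\log n)\to1$.*

*(b) If $NB(N)^2\le1$, then $\mathcal R^\infty_n(B(N)/(2\log^3n))\to1$.*

*(c) If $NB(N)^2\le\sqrt r$ and $N\min\{1,\lambda(N)\}^2\le r$, then $\mathcal R_n(B(N)/(2\log^3n))\to1$.*

The second is the source of the jump. It says that above $\kappa_*$ the bias $B(p)=(p/n^2)^\alpha$ cannot be reduced by any power of $n$.

**Theorem 5** *Suppose $\kappa>\kappa_*$. Then for every $\eta>0$,*

$$\mathcal R_n^\infty\big(n^{-\eta}(p/n^2)^\alpha\big)\to1.$$

The main tool is the following lemma. It concerns a Gaussian chain whose two ends are observed and whose interior variables are hidden in random directions.

**Lemma 1** *Fix $J\ge1$, and let $m,q\to\infty$ with $m(m/q)^{J/2}\to0$. Let $t_0,\dots,t_{J+1}$ be the columns of a random matrix with $m$ independent centered Gaussian rows. Suppose each row has a tridiagonal covariance matrix within $1/4$ of the identity in operator norm. For $j=1,\dots,J$ let*

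$$Z_j=t_ju_j'+G_j(I_q-u_ju_j'),$$

*where $u_j$ is uniform on the unit sphere of $\mathbb R^q$ and $G_j$ is an $m\times q$ standard Gaussian matrix. Assume the $u_j$ and $G_j$ are independent of each other and of $(t_0,\dots,t_{J+1})$. Then the total variation distance between the laws of*

$$(t_0,Z_1,\dots,Z_J,t_{J+1})\quad\text{and}\quad(t_0,Z_1,\dots,Z_J,-t_{J+1})$$

*tends to zero, uniformly in the covariance matrices.*

**Remark 3** The proof shows that, given the $Z_j$, the latent variables form a weakly coupled log-concave chain. Deriving decay of correlations from convexity is an idea from statistical mechanics; see [3, 9].

### 4.3. The Minimax Exponent

Suppose $\log r/\log n\to\tau\in[0,\kappa]$. Define

$$\nu=\max\Big\{\frac{4\alpha+\tau/2}{1+2\alpha},\ \frac{4s-\kappa+\tau/2}{1+2s}\Big\},\qquad e_0(\kappa,\tau)=\frac{\min(\nu,1)}2-\frac\tau4,$$

and

$$e(\kappa,\tau)=\begin{cases}e_0(\kappa,\tau),&\kappa<\kappa_*,\\ \min\{e_0(\kappa,\tau),\ \alpha(2-\kappa)\},&\kappa>\kappa_*.\end{cases}$$

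**Theorem 6** *Suppose $\kappa\ne\kappa_*$. Then $\rho_n^*\le n^{-e(\kappa,\tau)+o(1)}$. Moreover,*

$$\rho_n^*=n^{-e(\kappa,\tau)+o(1)}$$

*under any one of the following conditions:*

*(i) $\tau=0$;*

*(ii) $\nu\ge\min\{1,\,8\alpha/(1+4\alpha)\}$;*

*(iii) $\kappa>\kappa_*$ and $\alpha(2-\kappa)\le e_0(\kappa,\tau)$.*

**Theorem 7** *Suppose $\kappa\ne\kappa_*$. For every sequence $1\le r\le p/2$,*

$$\rho_n^\infty=n^{-e(\kappa,0)+o(1)}.$$

*This is also the minimax rate, in probability, for estimating $\beta_1$.*

**Remark 4** Let $\gamma<1/2$, so that $\kappa_*<1$. Direct calculation shows that $e_0(\kappa_*,\tau)>\alpha(2-\kappa_*)$ exactly when

$$\tau<\frac{8(\gamma-\alpha)}{1+2\gamma}.$$

The exponent in Theorem 7 therefore jumps whenever $\alpha<\gamma<1/2$. Table 1 gives an example with $\alpha+\gamma>1/2$.

| $\kappa$ | 0.05 | 0.20 | 0.50 | 0.79 | 0.81 | 0.95 |
|---|---|---|---|---|---|---|
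| $e(\kappa,0)$ | 0.500 | 0.468 | 0.395 | 0.325 | 0.238 | 0.210 |

TABLE 1. *The minimax exponent for $\alpha=1/5$ and $\gamma=1/3$, where $\kappa_*=0.8$.*

**Remark 5** Let $\tau=\kappa$. The first term in $\nu$ is at least $8\alpha/(1+4\alpha)$ when $\kappa\ge8\alpha/(1+4\alpha)$. The second is at least this large when $\kappa\le8(\gamma-\alpha)/(1+4\alpha)$. Hence (ii) holds for all $\kappa$ if $\gamma\ge2\alpha$. By Remark 4, the Euclidean exponent for $r\asymp p$ jumps when $2\alpha<\gamma<1/2$.

**Remark 6** When none of (i)–(iii) holds, our results place the Euclidean exponent between $e(\kappa,\tau)$ and $\min\{e(\kappa,0),1/2-\tau/4\}$. We do not claim that either bound is sharp there. The proof of Theorem 5 uses the fact that $\Sigma$ is unknown.

## 5. Proofs

### 5.1. Technical Lemmas

We use two standard facts.

**(F1)** The singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [5].

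**(F2)** If a probability density on a convex set is proportional to $e^{-W}$ with $\nabla^2W\succeq cI$, then $\mathrm{Var}(F)\le c^{-1}E\|\nabla F\|^2$ for smooth $F$ [3].

**Lemma 2** *Consider a subsample of size $n'\asymp n$, and let $N_{\min}\to\infty$. With probability tending to one, for all $N_{\min}\le N\le n'/8$ and all $i\le N$,*

$$\|d_i\|^2\lesssim\lambda(N),\qquad|\phi_i|\lesssim(N/n^2)^\alpha.$$

**Proof.** The quantile function of $U$ is $M$-Lipschitz. The gaps of the pairs are therefore bounded by variables $ME_{2i}/\sum_{k\le n'+1}E_k$, where the $E_k$ are independent standard exponentials. The denominator exceeds $n'/2$ with probability tending to one.

For $N\le n'/8$ and large $n$, the number of $i\le n'/2$ with $E_{2i}\le8N/n'$ is binomial with mean at least $2N$. It is less than $N$ with probability at most $e^{-N/4}$. Summing over $N\ge N_{\min}$ shows that the $N$th smallest gap is $\lesssim N/n^2$ for all these $N$ at once. The Hölder conditions give the result. ∎

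**Lemma 3** *Let $v$ be uniform on $\{\pm r^{-1/2}\}^r$, and let $u$ be its image under a fixed linear isometry into $\mathbb R^p$. Given $u$, let $x_1,\dots,x_n$ be independent with*

$$x_i\sim N(\mu_iu,\ I+c_iuu'),\qquad|c_i|\le1/2.$$

*If $\sum c_i^2=o(r)$ and $\sum\mu_i^2=o(\sqrt r)$, then the law of $(x_1,\dots,x_n)$ is within $o(1)$ in total variation of that of $n$ independent $N(0,I)$ vectors.*

**Proof.** Let $\varrho=v'\tilde v$, where $\tilde v$ is an independent copy of $v$. A bivariate Gaussian integral gives the second moment of the likelihood ratio as

$$E\prod_i(1-c_i^2\varrho^2)^{-1/2}\exp\Big(\frac{\mu_i^2\varrho}{1-c_i\varrho}\Big)\le E\exp\Big(\varrho^2\sum c_i^2+2|\varrho|\sum\mu_i^2\Big).$$

Since $E\exp(r\varrho^2/4)\le\sqrt2$, the right side tends to one. ∎

### 5.2. Proof of Lemma 1

*Reduction to Gram matrices.* The assumption implies $m/q\to0$. Given $t_0,\dots,t_{J+1}$, the $Z_j$ are independent, and their laws are invariant under right multiplication by orthogonal matrices. Hence the law of $Z_j$ given $S_j=Z_jZ_j'$ is a fixed kernel, and we may replace $Z_j$ by $S_j$.

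The matrix $S_j-t_jt_j'$ is Wishart with $q-1$ degrees of freedom. The density of $S_j$ at $S$, given $t_j=t$, is thus a function of $S$ alone times $e^{\Psi_S(t)}$, where

$$\Psi_S(t)=\frac{q-m-2}{2}\log(1-t'S^{-1}t)+\frac{\|t\|^2}2\qquad(t'S^{-1}t<1).$$

*Latent variables.* Let $x_1,\dots,x_{J+1}$ and $\zeta_0,\dots,\zeta_{J+1}$ be independent $N(0,I_m)$ vectors. We can write

$$t_j=P_jx_j+Q_jx_{j+1}+R_j\zeta_j,\qquad P_0=Q_{J+1}=0,$$

with diagonal matrices of norm at most 2. Indeed, if $c$ is the covariance of the $i$th entries of $t_{j-1}$ and $t_j$, set $(Q_{j-1})_{ii}=|c|^{1/2}$ and $(P_j)_{ii}=\mathrm{sgn}(c)|c|^{1/2}$. These covariances are at most $1/4$ in absolute value and the variances are at least $3/4$. So $R_j$ can be chosen to match the variances.

Now $t_0$ is a function of $(x_1,\zeta_0)$, and $t_{J+1}$ is a linear function of $(x_{J+1},\zeta_{J+1})$. It suffices to compare the laws of

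$$(x_1,S_1,\dots,S_J,x_{J+1})\quad\text{and}\quad(x_1,S_1,\dots,S_J,-x_{J+1}). \tag{6}$$

Let $\pi$ be $N(0,I_m)$ conditioned on the centered ball $\mathcal B$ of radius $2\sqrt m$. Giving each latent vector the law $\pi$ changes the laws in (6) by $o(1)$, and we do so. Then $\|t_j\|^2\lesssim m$.

By (F1), with probability tending to one, $\|S_j/q-I\|\lesssim\sqrt{m/q}$ for all $j$. Fix matrices $S_j$ with this property. With $w=t'S^{-1}t$,

$$\nabla^2\Psi_S(t)=I-(q-m-2)\Big\{\frac{S^{-1}}{1-w}+\frac{2S^{-1}tt'S^{-1}}{(1-w)^2}\Big\}.$$

In the present range $w\lesssim m/q$. It follows that

$$\psi_j(x,\zeta,y)=\Psi_{S_j}(P_jx+Q_jy+R_j\zeta)$$

is smooth and even on $\mathcal B^3$, with Hessian norm at most some $\theta\lesssim\sqrt{m/q}$. We may assume $\theta\le1/6$.

*Decay along the chain.* For $x,y\in\mathcal B$, define

$$\Phi_1(x,y)=\log\int e^{\psi_1(x,\zeta,y)}\pi(d\zeta),$$

$$\Phi_j(x,y)=\log\iint e^{\Phi_{j-1}(x,z)+\psi_j(z,\zeta,y)}\pi(dz)\pi(d\zeta).$$

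Up to a term free of $(x,y)$, the function $\Phi_J(x,y)$ is the log density of $(S_1,\dots,S_J)$ given $x_1=x$ and $x_{J+1}=y$. We claim that

$$\|\nabla_y^2\Phi_j\|\le2\theta,\qquad\|\nabla_x\nabla_y\Phi_j\|\le(2\theta)^j. \tag{7}$$

Below, expectations refer to the probability measure obtained by normalizing the integrand.

For $j=1$, the negative log density of this measure has Hessian at least $I/2$. The Hessian of $\Phi_1$ is the mean of the $(x,y)$-Hessian of $\psi_1$ plus the covariance of its $(x,y)$-gradient. By (F2), its norm is at most $\theta+2\theta^2\le2\theta$.

Suppose (7) holds for $j-1$. The negative log density of $(z,\zeta)$ then has Hessian at least $(1-3\theta)I\succeq I/2$ on the convex set $\mathcal B^2$. The bound on $\nabla_y^2\Phi_j$ follows as before. For unit vectors $v_1,v_2$,

$$v_1'(\nabla_x\nabla_y\Phi_j)v_2=\mathrm{Cov}\big(v_1'\nabla_x\Phi_{j-1}(x,z),\ v_2'\nabla_y\psi_j(z,\zeta,y)\big).$$

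As functions of $(z,\zeta)$, the two arguments have gradients bounded by $(2\theta)^{j-1}$ and $\theta$. By the Cauchy–Schwarz inequality and (F2), the covariance is at most $2(2\theta)^{j-1}\theta$ in absolute value. This proves (7).

Since the $\psi_j$ are even and $\pi$ is symmetric, $\Phi_J(-x,-y)=\Phi_J(x,y)$. Therefore

$$\begin{aligned}|\Phi_J(x,y)-\Phi_J(x,-y)|&=\tfrac12|\Phi_J(x,y)-\Phi_J(x,-y)-\Phi_J(-x,y)+\Phi_J(-x,-y)|\\&\le2(2\theta)^J\|x\|\,\|y\|\ \lesssim\ m(m/q)^{J/2}\to0.\end{aligned}$$

The ratio of the two densities in (6) thus tends to one uniformly on a set whose probability tends to one. ∎

### 5.3. Proofs of Theorems

**Proof of Theorem 1.** Let $N'\asymp N$ be the number of pairs used. For large $n$ we have $N'\ge4p$. Condition on a design satisfying Lemma 2. In matrix form, $Z=D+W$ and

$$\hat\beta-\beta=(Z'Z)^{-1}Z'(\phi+\bar\epsilon),\qquad\|D\|_F^2\lesssim N\lambda(N),\qquad\|\phi\|^2\lesssim N(N/n^2)^{2\alpha}.$$

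Rotate the rows so that $\phi=(\|\phi\|,0,\dots,0)'$. This preserves these bounds and the law of $(W,\bar\epsilon)$.

Put $G=\sum_{i\ge2}z_iz_i'$. Project the last $N'-1$ rows onto the orthogonal complement of the column space of their mean matrix. This shows that $G$ dominates a central Wishart matrix with scale $\Sigma$ and at least $N'-1-p$ degrees of freedom. By (F1), $\|G^{-1}\|\lesssim1/N$ with probability tending to one. Let $\mathcal G$ be generated by the design and $G$.

Given $\mathcal G$, the term involving $\bar\epsilon$ has mean zero and covariance at most $\sigma^2G^{-1}$. The other term equals

$$\|\phi\|\,G^{-1/2}F(G^{-1/2}z_1),\qquad F(x)=\frac{x}{1+\|x\|^2}.$$

The map $F$ is odd, 1-Lipschitz and bounded in norm by one. Since $z_1=d_1+w_1$ with $w_1$ symmetric, the mean of this term has norm at most

$$\|\phi\|\,\|G^{-1/2}\|\min\{1,\|G^{-1/2}d_1\|\}\lesssim B(N).$$

By (F2), its covariance has norm $\lesssim\|\phi\|^2\|G^{-1}\|^2\lesssim1/N$. ∎

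**Proof of Theorem 2.** Put $\omega=(p/N_0)^{1/2}\le n^{-\eta/2}$ and $B_0=B(N_0)$. The inequality $\kappa+\eta<\kappa_*$ gives $\lambda(N_0)\le\omega^2$ for large $n$. Consequently

$$B_0\le\omega,\qquad B(N_\ell)=2^{-s\ell}B_0,\qquad\omega^K\le n^{-4}\le B(N).$$

Let $\mathcal G$ be generated by the design and the first subsample, and set $A=I-\Omega\Sigma$. With probability tending to one, Lemma 2 holds in every subsample and, by (F1),

$$\|\Omega\|\lesssim1,\qquad\|A\|\lesssim\omega,\qquad\|\check\beta_0-\beta\|\lesssim1.$$

We work on this event, and all moments are conditional on $\mathcal G$.

Write $\hat R^\ell(b)=\hat g^\ell+(\hat A^\ell-I)(b-\beta)$, where $\hat g^\ell=\Omega N_\ell^{-1}\sum_{i\le N_\ell}z_i(\phi_i+\bar\epsilon_i)$. From (3), Lemma 2 and $s\le2\gamma$,

$$\|E\hat A^\ell-A\|\lesssim\lambda(N_\ell)\le\omega2^{-s\ell},\qquad\|E\hat g^\ell\|\lesssim B_02^{-s\ell}. \tag{8}$$

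The $d_i$ and $\phi_i$ are bounded. So for unit vectors $x,y$,

$$\mathrm{Var}(x'\hat A^\ell y)+\mathrm{Var}(x'\hat g^\ell)\lesssim1/N_\ell. \tag{9}$$

*Variance.* For a random vector $\xi\in\mathbb R^p$, define the seminorm

$$[\xi]=\{\|E\xi\|^2+p\|\mathrm{Cov}(\xi)\|\}^{1/2}.$$

Note that $E\|\xi\|^2\le[\xi]^2$. If $\xi$ is independent of $\hat A^\ell$ and $a=E\hat A^\ell$, then

$$\mathrm{Cov}(\hat A^\ell\xi)=a\,\mathrm{Cov}(\xi)a'+E\{(\hat A^\ell-a)\xi\xi'(\hat A^\ell-a)'\}.$$

Since $\|a\|\lesssim\omega$ and $p/N_\ell=\omega^22^\ell$, (8) and (9) yield

$$[\hat A^\ell\xi]\lesssim\omega2^{\ell/2}[\xi],\qquad[\hat g^\ell]\lesssim\omega2^{\ell/2}. \tag{10}$$

The preliminary estimators satisfy $\check\beta_k-\beta=\hat A^0(\check\beta_{k-1}-\beta)+\hat g^0$. Hence $[\check\beta_K-\beta]\lesssim\omega$, and $\mu=E(\check\beta_K-\beta)$ satisfies $\|\mu\|\lesssim\omega^K+B_0\lesssim B_0$. It follows that $[\hat R_0^\ell(\check\beta_K)]\lesssim\omega2^{\ell/2}$.

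The terms of (5) with $j=0$ sum to $\hat R_0^L(\check\beta_K)$. By (10), each other term has seminorm $\lesssim\omega^22^{L/2}$, and there are $O(\log^{K+1}n)$ of them. Thus

$$[\hat\beta-\beta]^2\lesssim\omega^22^L=p/N,$$

which gives the covariance bound in (4).

*Bias.* For $\ell\le L$ put $a_j^\ell=E\hat A_j^\ell$ and $v^\ell=E\hat R_0^\ell(\check\beta_K)$. Extend these sequences by $a_j^{L+1}=A$ and $v^{L+1}=(A-I)\mu$. By (8), for $0\le\ell\le L+1$,

$$\|\Delta a_j^\ell\|\lesssim\omega2^{-s\ell},\qquad\|\Delta v^\ell\|\lesssim B_02^{-s\ell}.$$

By independence, the mean of each product in (5) is the product of the means. If all indices in $\{0,\dots,L+1\}^{j+1}$ were included, the sums would telescope and the bias would be

$$\mu+\sum_{j=0}^KA^j(A-I)\mu=A^{K+1}\mu.$$

This has norm $\lesssim B(N)$. For $j=0$, the one omitted term has norm $\lesssim B_02^{-sL}=B(N)$. For $j\ge1$, there are $O(\log^{K+1}n)$ omitted terms, each of norm $\lesssim\omega B(N)$. The total is $\lesssim B(N)$. ∎

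**Proof of Theorem 3.** Condition on the $\sigma$-fields of the two halves, and suppose (4) holds for both. The two estimators remain independent. Put $x=\|C\beta\|$ and $\rho_0=\rho/D$. The statistic has mean $x^2+O(x\rho_0+\rho_0^2)$, and its variance is

$$\lesssim\frac{(x+B(N))^2}{N}+\frac r{N^2}\lesssim x^2\rho_0^2+\rho_0^4.$$

Apply Chebyshev's inequality for $x=0$ and for $x\ge D\rho_0$. ∎

**The priors for Theorems 4 and 5.** Let $U$ be uniform. Take $N\in[1,n]$, put $\delta=N/n^2$, and fix an integer $J\ge0$. Let $\xi_0,\dots,\xi_J$ be independent copies of

$$\xi(u)=\sum_kg_k\,\chi(u/\delta-k),\qquad\chi(t)=\cos(\pi t/2)1\{|t|\le1\},$$

where the $g_k$ are independent standard normal. The squares of the weights sum to one, a device also used in [2]. Thus $\xi(u)$ has variance one, and values at distance at least $2\delta$ are independent. Since $\max|g_k|\lesssim\sqrt{\log n}$ with probability tending to one, we have on that event

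$$|\xi_j(u)-\xi_j(v)|\lesssim\sqrt{\log n}\,\min(1,|u-v|/\delta)\quad\text{for all }j,u,v. \tag{11}$$

Let $\Pi$ be a fixed $(p-r)\times r$ matrix whose nonzero columns are orthonormal. We use the coordinates

$$X=T\tilde X,\qquad\tilde\beta=T'\beta,\qquad T=\begin{pmatrix}I_r&\Pi'\\0&I_{p-r}\end{pmatrix}.$$

Then $X'\beta=\tilde X'\tilde\beta$ and $C\beta=C\tilde\beta$. The eigenvalues of $TT'$ lie between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$.

We choose $\Pi$ and orthonormal vectors $u_0,\dots,u_J\in\mathbb R^p$ in one of two ways. In both, $u_0=(v',-(\Pi v)')'/\sqrt2$ for a unit vector $v\in\mathbb R^r$.

**(A)** Take disjoint blocks $I_0,\dots,I_J$ of $q=\lfloor p/(2J+2)\rfloor$ coordinates among the last $p-r$. The first column of $\Pi$ is the normalized indicator of $I_0$, and the other columns are zero. The vector $v$ is the first coordinate vector. For $j\ge1$, the $u_j$ are independent and uniform on the unit spheres of the blocks $I_j$.

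**(B)** Take $J=0$. The columns of $\Pi$ are the normalized indicators of $r$ disjoint blocks of size $\lfloor(p-r)/r\rfloor$. The vector $v$ is uniform on $\{\pm r^{-1/2}\}^r$.

In both cases $Tu_0=(0,-(\Pi v)')'/\sqrt2$, and $Tu_j=u_j$ for $j\ge1$. So, with probability tending to one,

$$\max_j\|Tu_j\|_\infty\lesssim\sqrt{\log n/p}. \tag{12}$$

Set

$$a=\frac{\min\{1,\lambda(N)^{1/2}\}}{\log^2n},\qquad b=\frac{\delta^\alpha}{\log n},$$

so that $ab=B(N)/\log^3n$. Define

$$\tilde h=a\sum_{j=1}^J(u_{j-1}+u_j)\xi_j+au_J\xi_0,$$

$$H=a^2\sum_{j=1}^J(u_{j-1}+u_j)(u_{j-1}+u_j)'+a^2u_Ju_J'.$$

Note that $\|H\|\le4a^2\to0$. The priors with signs $+$ and $-$ are given by

$$h=T\tilde h,\qquad\Sigma=T(I-H)T',\qquad\tilde\beta=\mp ab(I-H)^{-1}u_J,$$

$$f=\pm b\xi_0-\tilde\beta'\tilde h,\qquad\sigma^2=1-b^2-\tilde\beta'(I-H)\tilde\beta.$$

By (11) and (12), the $\gamma$-Hölder constants of the coordinates of $h$ are $O(1/\log n)$. The $\alpha$-Hölder constant of $f$ is $O(1/\sqrt{\log n})$. The parameters therefore lie in $\mathcal P_n$ with probability tending to one. Conditioning on this event changes the law of the data by $o(1)$, so we may work with the unconditioned priors.

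The conditional mean $(\tilde h(U),\pm b\xi_0(U))$ of $(\tilde X,Y)$ has covariance, over the $\xi_j$, equal to

$$\Theta_\pm=\begin{pmatrix}H&\pm abu_J\\\pm abu_J'&b^2\end{pmatrix}.$$

By construction, the noise about this mean has covariance $I-\Theta_\pm$. Hence, given the design and the $u_j$, the matrix with rows $(\tilde X_i',Y_i)$ is centered Gaussian with covariance $I+\Gamma\otimes\Theta_\pm$. Here $\Gamma$ has zero diagonal and off-diagonal entries $\mathrm{Cov}(\xi(U_i),\xi(U_l)\mid U_i,U_l)$.

The expected number of ordered pairs of design points within $2\delta$ of each other is at most $4N$. Since $\delta\le1/n$, with probability tending to one no point has more than $\log n$ such neighbours. Thus, with probability tending to one, the eigenvalues $k_i$ of $\Gamma$ satisfy

$$\max|k_i|\le\log n,\qquad\sum k_i^2\le N\log n,\qquad\#\{i:k_i\ne0\}\le N\log n. \tag{13}$$

Fix such a design, and diagonalize $\Gamma$ by an orthogonal transformation of the rows. This transformation depends only on the design. Given the $u_j$, the new rows are independent, with

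$$(x_i',y_i)'\sim N(0,\ I+k_i\Theta_\pm),\qquad\max_i\|k_i\Theta_\pm\|\to0. \tag{14}$$

In case (A), the matrix of $H$ in the basis $u_0,\dots,u_J$ is nonrandom and tridiagonal, with nonnegative entries. Its entries next to the diagonal equal $a^2$. The Neumann series gives

$$u_0'(I-H)^{-1}u_J\ge u_0'H^Ju_J=a^{2J}.$$

So $C\beta=\mp tv$ for a nonrandom $t\ge a^{2J+1}b/\sqrt2$. Adding $tX_{i1}$ to every $Y_i$ is a fixed invertible transformation of the data. It turns the two priors into one with $C\beta=0$ and one with $C\beta=2tv$. Consequently:

$$\text{if the two laws of the data are within }o(1)\text{ in total variation, then }\mathcal R_n^\infty(a^{2J+1}b)\to1. \tag{15}$$

**Proof of Theorem 4.** For (a), take $f=0$, $h=0$ and $\Sigma=I$, and put $\rho=r^{1/4}n^{-1/2}/\log n$. Under the null let $\beta=0$ and $\sigma^2=1$. Under the alternative let $\beta=\rho u$ and $\sigma^2=1-\rho^2$, where $u=C'v$ and $v$ is as in Lemma 3. The responses have the same law in both cases. Given the responses, the alternative has $X_i\sim N(\rho Y_iu,I-\rho^2uu')$. Since $n\rho^4=o(r)$ and $\rho^2\sum Y_i^2=o_P(\sqrt r)$, Lemma 3 applies.

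For (b), use (A) with $J=0$. By (13) and (14), the Kullback–Leibler divergence between the two conditional laws is

$$\lesssim\sum k_i^2\,\|\Theta_+-\Theta_-\|_F^2\lesssim NB(N)^2/\log^5n\to0.$$

Now apply (15).

For (c), use (B) with the sign $+$ as the alternative. It has $\|C\beta\|\ge ab/\sqrt2$. For the null, use the same construction with $a=0$. In (14), the vector $(y_i)$ has the same law under both hypotheses and is independent of $u_0$. Given this vector, the $x_i$ are standard normal under the null. Under the alternative they are as in Lemma 3, with $u=u_0$ and

$$\mu_i=\frac{k_iab\,y_i}{1+k_ib^2},\qquad c_i=\frac{k_ia^2}{1+k_ib^2}.$$

The assumptions and (13) give $\sum c_i^2=o(r)$ and $\sum\mu_i^2=o_P(\sqrt r)$. Lemma 3 completes the proof. ∎

**Proof of Theorem 5.** It suffices to treat small $\eta$. Put $N=pn^{-\eta}$. Because $\kappa>\kappa_*$, we may assume that $N\to\infty$ and $\lambda(N)\ge1$. Then

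$$a=\log^{-2}n,\qquad b=n^{-\alpha\eta}(p/n^2)^\alpha/\log n.$$

Use (A) with a fixed $J>2/\eta$, and let $m=\lceil N\log n\rceil$. By (13), we may order the rows in (14) so that $k_i=0$ for $i>m$.

For the first $m$ rows, let $t_j=(x_i'u_j)_{i\le m}$ for $0\le j\le J$, and let $t_{J+1}=(y_i)_{i\le m}$. The joint law of these vectors does not depend on the $u_j$. Their rows have tridiagonal covariance matrices that tend uniformly to the identity. For $1\le j\le J$, the columns in block $I_j$ form the matrix $Z_j$ of Lemma 1.

The data consist of $(t_0,Z_1,\dots,Z_J,t_{J+1})$ together with independent standard normal variables. Changing the sign of the prior changes only the sign of $t_{J+1}$. Finally,

$$m(m/q)^{J/2}\lesssim n\,(n^{-\eta}\log n)^{J/2}\to0.$$

Lemma 1 and (15) give

$$\mathcal R_n^\infty\big(n^{-\alpha\eta}(p/n^2)^\alpha/\log^{4J+3}n\big)\to1.$$

As $\eta$ is arbitrarily small, the theorem follows. ∎

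**Proof of Theorem 6.** The function

$$NB(N)^2=\min\{N^{1+2\alpha}n^{-4\alpha},\ pN^{1+2s}n^{-4s}\}$$

is increasing in $N$. It equals $\sqrt r$ at a point $N_*=n^{\nu+o(1)}$. Put $N^\circ=\lfloor\min(N_*,n)\rfloor$. Then

$$r^{1/4}(N^\circ)^{-1/2}+B(N^\circ)=n^{-e_0(\kappa,\tau)+o(1)}.$$

For the upper bound, apply Theorem 3 in one of three ways.

* If $N^\circ\ge p$, use Theorem 1 with $N=N^\circ$.
* If $N^\circ<p$ and $\kappa<\kappa_*$, use Theorem 2 with $N=N^\circ$. Its condition $\alpha\le\gamma$ holds, because $\alpha>\gamma$ would give $pB(p)^2\le\lambda(p)^2\to0$ and hence $N_*>p$ for large $n$.
* If $N^\circ<p$ and $\kappa>\kappa_*$, use Theorem 1 with $N=p$. Here $r^{1/4}p^{-1/2}\le B(p)=n^{-\alpha(2-\kappa)+o(1)}$.

For the lower bound, Theorem 5 gives $\rho_n^*\ge n^{-\alpha(2-\kappa)+o(1)}$ when $\kappa>\kappa_*$. This settles (iii). It remains to show $\rho_n^*\ge n^{-e_0(\kappa,\tau)+o(1)}$ under (i) or (ii).

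If $\nu\ge1$, this is Theorem 4(a). Otherwise take $N=N_*n^{-\eta}$ for a small $\eta>0$. Then

$$NB(N)^2\le\sqrt r\,n^{-\eta},\qquad B(N)\ge n^{-e_0(\kappa,\tau)-s\eta+o(1)}.$$

Under (i), Theorem 4(b) applies. Under (ii),

$$N\min\{1,\lambda(N)\}^2\le n^{-\eta}N_*\min\{1,\lambda(N_*)\}^2=\frac{r\,n^{8\alpha-\eta}}{N_*^{1+4\alpha}}\le r$$

for large $n$, so Theorem 4(c) applies. Let $\eta$ decrease to zero. ∎

**Proof of Theorem 7.** Theorems 4(b) and 5 are stated for the maximum norm. The proof of Theorem 4(a), using only the first coordinate, gives $\mathcal R_n^\infty(n^{-1/2}/\log n)\to1$. The preceding argument with $\tau=0$ now yields $\rho_n^\infty\ge n^{-e(\kappa,0)+o(1)}$. The case $r=1$ gives the same lower bound for estimating $\beta_1$.

For the upper bound, split the sample into $\lceil16\log n\rceil$ groups. In each group compute the estimator used in the proof of Theorem 6 for $r=1$. Fix $\eta>0$. By (4), for large $n$, any given coordinate of a group's estimator has error at most $n^{-e(\kappa,0)+\eta}$ with probability at least $3/4$. By Hoeffding's inequality, the coordinatewise median has this accuracy in all coordinates with probability at least $1-pn^{-2}$. Reject when one of its first $r$ coordinates exceeds $2n^{-e(\kappa,0)+\eta}$ in absolute value. This test is consistent at separation $4n^{-e(\kappa,0)+\eta}$. ∎
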